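\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bEta}{\boldsymbol{\eta}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
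\newcommand{\MSPE}{\mathbf{MSPE}}
\newcommand{\MI}{\mathbf{MI}}
\newcommand{\VI}{\mathbf{VI}}
\newcommand{\PI}{\mathbf{PI}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A sharp decomposition of the prediction error matrix of misspecified time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Misspecification-Resistant Information Criterion of Hsu, Ing and Tong, and its vectorial version due to D\'iaz Rubio, Giannerini and Goracci, rest on an asymptotic decomposition of the mean squared prediction error. That decomposition is known for a fixed number of predictors, a fixed horizon and weakly dependent data. We prove a finite-sample decomposition for strictly stationary processes, with any number of predictors and responses and any horizon. It requires moment bounds but no mixing or covariance decay condition. It contains an additional explicit term, and its remainder bound is optimal up to a constant. In fixed dimension we obtain a necessary and sufficient condition for the classical formula, under a moment threshold that cannot be lowered. For misspecified vector autoregressions fitted to $N$ observations, the classical formula holds with $o(N/\log^3N)$ predictors, uniformly in the horizon. Finally, a long memory example shows that the additional term can reverse the ranking of two models.
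\end{abstract}

\section{Introduction}

A forecaster who chooses among time series models can rarely assume that one of them has generated the data. It is then natural to rank the candidates by their mean squared prediction error (MSPE). When two candidates fit equally well in the population, the ranking is decided by the cost of estimating their parameters. The AIC \cite{AKA} and the BIC \cite{SCH} measure this cost by counting parameters. Under misspecification the count is inadequate. The correct measure is delicate to derive, since the value to be predicted and the estimation sample belong to the same realization \cite{KY}.

Hsu, Ing and Tong \cite{HIT} showed that the MSPE of a least squares forecast is a misspecification index plus $n^{-1}$ times a variability index, up to $o(n^{-1})$. They built the Misspecification-Resistant Information Criterion (MRIC) on this formula. D\'iaz Rubio, Giannerini and Goracci \cite[Theorem~1]{DGG} obtained its matrix version for a vector response and one predictor, which leads to the vectorial MRIC; the multivariate theory is developed further in the thesis \cite{DR}. Huang, Ing and Yu \cite{HIY} covered conditionally heteroscedastic autoregressions with $6+\delta$ moments. These results keep the dimension and the horizon fixed, and they assume that the process forgets its past.

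Related expansions are available in growing dimension. Ing and Wei \cite{IW03,IW05} treat scalar autoregressions of order $p$ with $p^{2+\delta}=O(n)$. Their remainder is small relative to the sum of the estimation and approximation errors, so it does not isolate the former when the latter dominates. Long memory autoregressive prediction is studied in \cite{GOD}, and correctly specified ARFIMA models in \cite{CHI}. Sharp risk bounds for misspecified least squares are given in \cite{MOU} for independent data and in \cite{ZIE} for $\beta$-mixing data; there the risk refers to an independent test point. Test points correlated with the sample are considered in \cite{AZP}, in a Gaussian model with separable covariance.

In this article we show that, for strictly stationary data, the dependence between the estimator and the forecast origin is controlled by stationarity itself. This has three consequences.
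\begin{enumerate}
\item The MSPE matrix admits a finite-sample decomposition whose constants do not depend on the dimensions or the horizon (Theorem~\ref{thm:main}). The remainder bound is attained, logarithm included (Theorem~\ref{thm:opt}).
\item In fixed dimension, the forgetting condition of \cite{HIT,DGG} can be deleted and their moment conditions lowered. Their covariance decay condition is replaced by a necessary and sufficient one (Theorem~\ref{thm:iff}).
\item The same result covers misspecified vector autoregressions of nearly linear size (Theorem~\ref{thm:var}), and long memory models in which the classical formula is false (Corollary~\ref{cor:long}).
\end{enumerate}
Our subject is the decomposition. We do not study the selection step in growing dimension.

Section~\ref{sec:not} fixes the notation and recalls the known decomposition. Section~\ref{sec:main} contains the general results and Section~\ref{sec:ex} the two examples. Section~\ref{sec:proofs} gives the proofs, which use three technical lemmas from Appendix~\ref{app}.

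\section{Notation and preliminaries}\label{sec:not}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{Z}_q=(\E\norm{Z}^q)^{1/q}$. Let $\{(\bx_t,\by_t)\}_{t\in\mathbb Z}$ be a strictly stationary, square integrable process in $\mathbb R^m\times\mathbb R^w$. Assume that $\bR=\E[\bx_0\bx_0^\top]$ is invertible, and put $\bz_t=\bR^{-1/2}\bx_t$. For a horizon $h\ge1$, the possibly misspecified forecasting model is
\[
\by_{t+h}=\mathbf B_h\bx_t+\beps_t,\qquad \mathbf B_h=\E[\by_h\bx_0^\top]\bR^{-1}.
\]
Thus $\E[\bx_t\beps_t^\top]=\mathbf 0$. Given $n=N+h$ observations, the least squares forecast is
\[
\hat\by_{n+h}=\Big(\frac1N\sum_{t=1}^N\by_{t+h}\bx_t^\top\Big)\hat\bR^{-1}\bx_n,
\qquad \hat\bR=\frac1N\sum_{t=1}^N\bx_t\bx_t^\top .
\]
Its MSPE matrix is $\MSPE_h=\E[(\by_{n+h}-\hat\by_{n+h})(\by_{n+h}-\hat\by_{n+h})^\top]$. Let
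\[
\bC_s=\E\big[(\bx_0^\top\bR^{-1}\bx_s)\,\beps_0\beps_s^\top\big],\qquad \bGam_s=\bC_s+\bC_s^\top .
\]
The Misspecification Index and the Variability Index are
\[
\MI_h=\E[\beps_0\beps_0^\top],\qquad \VI_h=\bC_0+\sum_{s=1}^{h-1}\bGam_s .
\]

\subsection{The decomposition behind the MRIC}

Theorem~1 of \cite{DGG} concerns a fixed weakly stationary process with $m=1$, and a fixed $h$. It states that
\begin{equation}\label{eq:classical}
N(\MSPE_h-\MI_h)\longrightarrow\VI_h .
\end{equation}
In summary, its conditions are the following.
\begin{itemize}
\item[(C1)] Sums of $\ell$ consecutive terms $x_t^2-R$ are $O(\sqrt\ell)$ in $L^{q_1}$, for some $q_1>5$.
\item[(C2)] The autocovariances of $x_t\beps_t$ are time invariant, and $o(1/s)$ at lag $s$.
\item[(C3)] $x_t$ is bounded in $L^{10}$ and $\beps_t$ in $L^6$.
\item[(C4)] Sums of $\ell$ consecutive terms $x_t\beps_t$ are $O(\sqrt\ell)$ in $L^5$.
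\item[(C5)] $\norm{\hat R^{-1}}_\nu=O(1)$ for every $\nu$.
\item[(C6)] The conditional means of $x_t^2-R$ and $x_t\beps_t$ given the past at time $t-k$ tend to zero in $L^3$ as $k\to\infty$, uniformly in $t$.
\end{itemize}
Theorem~2.1 of \cite{HIT} is the analogous result for $w=1$ and fixed $m$. Applied to the responses $\bv^\top\by_t$, it gives \eqref{eq:classical} for any fixed $m$ and $w$, so we regard that case as known.

\section{A sharp decomposition of the MSPE matrix}\label{sec:main}

Besides $\MI_h$ and $\VI_h$ we need a third matrix, which we call the Persistence Index:
\[
\PI_{N,h}=\sum_{s=1}^{N+h-1}\min\Big(\frac sN,1\Big)\bGam_s .
\]
The remainder $\bDel_{N,h}$ is defined by
\begin{equation}\label{eq:dec}
\MSPE_h=\MI_h+N^{-1}\big(\VI_h-\PI_{N,h}+\bDel_{N,h}\big).
\end{equation}

\subsection{Finite-sample decomposition}

The assumptions involve constants $q,\nu,K\ge1$ and scale parameters $\sigma>0$ and $1\le b\le d$. The scale parameters, the process, $m$, $w$ and $h$ may all depend on $N$. Put $\bD_\ell=\sum_{t=1}^\ell(\bz_t\bz_t^\top-\bI)$.

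\begin{assumptions}
For every $1\le\ell\le N$ and every unit vector $\bv\in\mathbb R^w$:
\begin{align*}
&(\mathrm B1)\quad \norm{\bD_\ell}_q\le K(\sqrt{d\ell}+b)
\quad\text{and}\quad
\Pr\big\{\norm{\bD_\ell}>K(\sqrt{d\ell}+b)\big\}\le Kb^{-\nu};\\
&(\mathrm B2)\quad \Big\lVert\sum_{t=1}^\ell\bz_t\,\beps_t^\top\bv\Big\rVert_q\le\sigma\sqrt\ell;\\
&(\mathrm B3)\quad \norm{\bR^{1/2}\hat\bR^{-1}\bR^{1/2}}_\nu\le K .
\end{align*}
\end{assumptions}

Condition (B1) is a bound of Bernstein type, and its second part is void when $b=1$. Conditions (C1), (C4) and (C5) give (B1)--(B3) for large $N$, with $q=5$, $b=d=1$ and $\sigma$ constant. In large models $\sigma^2$ is typically of order $m$, while $b$ and $d$ are effective dimensions. Long memory is accommodated by letting $d$ and $\sigma$ grow with $N$. Define
\[
\rho_N=\sqrt{d/N}\,\log N .
\]

\begin{theorem}\label{thm:main}
Let $q>4$ and $\nu=5q/(q-4)$. There exist $c,C>0$, depending only on $q$ and $K$, with the following property. If $N\ge3$, $\rho_N\le c$ and (B1)--(B3) hold, then
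\[
\norm{\bDel_{N,h}}\le C\sigma^2\rho_N .
\]
\end{theorem}

Nothing like (C6) or the decay in (C2) is assumed. The process need not even be ergodic.

\subsection{A necessary and sufficient condition in fixed dimension}

\begin{theorem}\label{thm:iff}
Let the process and $h$ be fixed. Suppose that, for some $q>3$,
\[
\norm{\bD_\ell}_q+\Big\lVert\sum_{t=1}^\ell\bx_t\beps_t^\top\Big\rVert_q=O(\sqrt\ell),
\]
and that $\norm{\hat\bR^{-1}}_\nu=O(1)$ as $N\to\infty$, for every $\nu$. Put $\theta=\min(q-3,1)/2$. Then
\begin{equation}\label{eq:fixed}
N(\MSPE_h-\MI_h)=\VI_h-\frac1N\sum_{s=1}^{n-1}s\,\bGam_s+O(N^{-\theta}\log N).
\end{equation}
Consequently, \eqref{eq:classical} holds if and only if
\begin{equation}\label{eq:iff}
\lim_{k\to\infty}\frac1k\sum_{s=1}^k s\,\bGam_s=\mathbf 0 .
\end{equation}
\end{theorem}

For strictly stationary processes this contains Theorem~1 of \cite{DGG}, because (C2) implies \eqref{eq:iff}. By Kronecker's lemma, convergence of $\sum_s\bGam_s$ is also sufficient. The next three remarks show that the remaining restrictions are needed.

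\begin{remark}
Condition \eqref{eq:iff} is not implied by the other hypotheses. Let the $x_t$ be independent random signs and $y_{t+h}=x_tg_t$. Here $\{g_t\}$ is an independent centred Gaussian process with a continuous spectral density whose Fourier series diverges at zero \cite[Ch.~VIII]{ZYG}. The hypotheses of Theorem~\ref{thm:iff} hold. The average in \eqref{eq:iff} is proportional to the difference between a partial sum and a Fej\'er mean of that series, so it does not converge.
\end{remark}

\begin{remark}
The requirement $q>3$ corresponds to $6+\delta$ moments of the predictors, the order reached for autoregressions in \cite{HIY}. The threshold $3$ cannot be lowered. For $2\le q<3$, take i.i.d.\ $\xi_t\ge1$ with $\E\xi_t^q<\infty=\E\xi_t^3$, and independent random signs $s_t,s_t'$. Put $x_t=s_t\xi_t^{1/2}$ and $y_{t+1}=s_t'\xi_{t+1}\xi_t^{-1/2}$. Both $\{x_t^2\}$ and $\{x_ty_{t+1}\}$ are i.i.d.\ and $\hat R\ge1$, so the hypotheses hold with this $q$. Yet for $h=1$,
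\[
\E\hat y_{n+1}^2\ge\E[\xi_n^3]\,\E\big[(\xi_1+\dots+\xi_N)^{-2}\big]=\infty .
\]
\end{remark}

\begin{remark}
Strict stationarity is the one respect in which we assume more than \cite{DGG}. Under weak stationarity, (C6) cannot be deleted. Let $s_t,e_t$ be independent random signs, $h=1$ and $y_{t+1}=e_t$. Put $x_t=s_t$, except that for $t\in\{2,4,8,\dots\}$,
\[
x_t=s_t\big\{1+\tfrac12(\chi_t-\E\chi_t)\big\}^{1/2},\qquad
\chi_t=\mathbf 1\Big\{\Big|\sum_{i=1}^{t-1}x_ie_i\Big|>\sqrt t\Big\}.
\]
The $x_te_t$ are bounded martingale differences with unit variance, and $x_t^2\ge1/2$. An interval of length $\ell$ contains $O(\log 2\ell)$ exceptional times. Hence (C1)--(C5) hold, and $\VI_1=1$. Along $n=2^j$, the central limit theorem and uniform integrability give
\[
N(\MSPE_1-\MI_1)\to1+\tfrac12\operatorname{Cov}(Z^2,\mathbf 1\{|Z|>1\})>1,\qquad Z\sim\mathcal N(0,1).
\]
\end{remark}

\subsection{Optimality of the remainder}

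\begin{theorem}\label{thm:opt}
For every $q>4$ there exist $c_1,\sigma,N_0>0$ with the following property. For all $N\ge N_0$ and $1\le d\le N/4$, there is a strictly stationary process with $m=w=h=1$ that satisfies (B1)--(B3) with $b=1$, $K=2$ and every $\nu$, and for which
\[
\norm{\bDel_{N,1}}\ge c_1\sigma^2\rho_N .
\]
\end{theorem}

Thus the worst remainder allowed by the assumptions of Theorem~\ref{thm:main} has exact order $\sigma^2\sqrt{d/N}\log N$. For a particular process it may be smaller.

\section{Examples: large autoregressions and long memory}\label{sec:ex}

\subsection{Misspecified vector autoregressions of nearly linear size}

Let the data be generated by the $k_0$-dimensional process $\bzeta_t=\sum_{j\ge0}\bPsi_j\bEta_{t-j}$, with square coefficient matrices. Put $\bPsi(z)=\sum_j\bPsi_jz^j$. Let $\bzeta_t^\circ$ contain the first $k$ coordinates of $\bzeta_t$, and let $\bX_t\in\mathbb R^{kp}$ stack $\bzeta_t^\circ,\dots,\bzeta_{t-p+1}^\circ$.

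\begin{assumptions}
For a constant $\kappa\ge1$:
\begin{itemize}
\item[(L1)] The $\bEta_t$ are i.i.d. Their coordinates are independent, with mean zero, variance one, densities bounded by $\kappa$, and $\E\exp(\eta_{t,i}^2/\kappa^2)\le2$.
\item[(L2)] $\sum_j(1+j)^2\norm{\bPsi_j}\le\kappa$, $\ \sup_{|z|\le1}\norm{\bPsi(z)^{-1}}\le\kappa$, and $k_0\le N^\kappa$.
\item[(L3)] $\by_t$ is any subvector of $\bzeta_t$, and $\bx_t$ is any $m$-dimensional subvector of $\bX_t$.
\end{itemize}
\end{assumptions}

The fitted model may omit relevant series and lags, and its approximation error need not be small.

\begin{theorem}\label{thm:var}
Assume (L1)--(L3) and put $d=p(k+\log p)$. There exist $c,C>0$, depending only on $\kappa$, such that if $N\ge3$ and $\rho_N\le c$, then for every $h\ge1$,
\[
\norm{N(\MSPE_h-\MI_h)-\VI_h}\le C\,m\,\sqrt{\frac{p(k+\log p)}N}\,\log N .
\]
In particular, the left-hand side is $o(m)$ if $kp=o(N/\log^3N)$.
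\end{theorem}

\begin{remark}
For $h=1$, conditioning on the past gives $\VI_1\succeq\kappa^{-2}m\bI$, so the relative error is $O(\rho_N)$ in every direction. The range of dimensions is optimal up to logarithms. Indeed, let $\bzeta_t$ be standard Gaussian white noise, $p=1$, and let $\bx_t$ and $\by_t$ use disjoint coordinates. Then $\VI_h=m\bI$, whereas the mean of the inverse Wishart law gives $N(\MSPE_h-\MI_h)=Nm(N-m-1)^{-1}\bI$. The two are equivalent only if $m=o(N)$.
\end{remark}

\subsection{A long memory model}

Let $0<\alpha\le1$. Let $\{\by_t\}$ be centred Gaussian with autocovariances $(1+|s|)^{-\alpha/2}\bSig$, where $\bSig$ is positive definite; such a process exists by P\'olya's criterion. We compare two scalar, centred Gaussian predictors, both independent of $\{\by_t\}$. In Model~1 the predictor has autocovariances $(1+|s|)^{-\alpha/2}$. In Model~2 it is standard white noise. Both models have $\MI_h=\bSig$.

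\begin{corollary}\label{cor:long}
Fix $h$. Model~2 satisfies \eqref{eq:classical} with $\VI_h=\bSig$. For Model~1,
\begin{align*}
N(\MSPE_h-\MI_h)&\to\VI_h-2\bSig &&\text{if }\alpha=1,\\
N^\alpha(\MSPE_h-\MI_h)&\to-\frac2{2-\alpha}\,\bSig &&\text{if }\alpha<1 .
\end{align*}
\end{corollary}

Take $\alpha=1$ and $h=2$. The variability indices of Models~1 and~2 are $2\bSig$ and $\bSig$, so the target of the vectorial MRIC is Model~2. The limits of $N(\MSPE_2-\MI_2)$ are instead $\mathbf 0$ and $\bSig$. For large $N$, Model~1 predicts every linear combination of the responses better.

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes constants with the dependence allowed in the statement being proved. They do not depend on the small constant $c$. Since $\bDel_{N,h}$ is symmetric, it suffices to bound $\bv^\top\bDel_{N,h}\bv$ uniformly over unit vectors $\bv$. Fix $\bv$ and put
\[
e_t=\bv^\top\beps_t,\qquad \bu_t=\bz_te_t,\qquad \gamma_s=\E[\bu_0^\top\bu_s]=\bv^\top\bC_s\bv,\qquad \tau=\sigma/\sqrt N .
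\]
For an interval of integers $J$, let
\[
\bS(J)=\sum_{t\in J}\bu_t,\qquad \bA(J)=\sum_{t\in J}\bz_t\bz_t^\top,\qquad \bD(J)=\bA(J)-|J|\,\bI .
\]
We estimate the model on every window $W_j=\{j+1,\dots,j+N\}$, and set
\[
\bdel_j=\bA(W_j)^{-1}\bS(W_j),\qquad G_j=N\norm{\bA(W_j)^{-1}},\qquad \bar\bu_j=\bS(W_j)/N,
\]
\begin{equation}\label{eq:r}
\br_j=\bdel_j-\bar\bu_j=-N^{-1}\bD(W_j)\bdel_j .
\end{equation}
These sequences are jointly stationary with the data. Define $\bar q$ by $1/\bar q=1/q+1/\nu$. By (B2), (B3) and H\"older's inequality,
\begin{equation}\label{eq:delta}
\norm{\bdel_j}_{\bar q}\le K\tau .
\end{equation}
For $\ell\le N$, put $J^-=\{1,\dots,\ell\}$, $J^+=N+J^-$ and $\bH_\ell=\bD(J^+)-\bD(J^-)$. Then $\bH_\ell=\bA(W_\ell)-\bA(W_0)$, and the normal equations give
\begin{equation}\label{eq:update}
\bdel_\ell-\bdel_0=\bA(W_\ell)^{-1}\big\{\bS(J^+)-\bS(J^-)-\bH_\ell\bdel_0\big\}.
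\end{equation}

The forecast error in the direction $\bv$ is $e_n-\bz_n^\top\bdel_0$. Hence
\begin{equation}\label{eq:excess}
\bv^\top(\MSPE_h-\MI_h)\bv=\E(\bz_n^\top\bdel_0)^2-2\E[\bu_n^\top\bdel_0].
\end{equation}
The linearized version of this expression can be computed exactly:
\begin{align}
N\big\{\E\norm{\bar\bu_0}^2-2\E[\bu_n^\top\bar\bu_0]\big\}
&=\gamma_0+2\sum_{s=1}^{N-1}\Big(1-\frac sN\Big)\gamma_s-2\sum_{s=h}^{N+h-1}\gamma_s\nonumber\\
&=\bv^\top(\VI_h-\PI_{N,h})\bv .\label{eq:linear}
\end{align}
This is the cancellation used in \cite{HIT,DGG}, with no term discarded. Combining \eqref{eq:excess} and \eqref{eq:linear},
\begin{equation}\label{eq:split}
N^{-1}\bv^\top\bDel_{N,h}\bv=(\mathrm I)_n-2(\mathrm{II})_n+(\mathrm{III}),
\end{equation}
where
\[
(\mathrm I)_t=\E(\bz_t^\top\bdel_0)^2-\E\norm{\bdel_0}^2,\qquad
(\mathrm{II})_t=\E[\bu_t^\top\br_0],\qquad
(\mathrm{III})=\E[\br_0^\top(\bdel_0+\bar\bu_0)].
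\]

\subsection{Proof of Theorem~\ref{thm:main}}

We use four propositions. The first replaces the forecast origin by an average over many origins, at the price of increments of the rolling estimator. Dyadic arguments of this kind are familiar from maximal inequalities for stationary sequences; see, for instance, \cite{PU}.

Let $L$ be the power of two in $(N/2,N]$ and $\mathcal L=\{1,2,4,\dots,L/2\}$. Given $t$, put $J_*=\{t,\dots,t+L-1\}$ and $J_\ell=\{t+\ell,\dots,t+2\ell-1\}$.

\begin{proposition}\label{prop:dyadic}
Assume (B1)--(B3) with $\bar q\ge3$ and $d\le N$. For every $t\in\mathbb Z$,
\begin{align}
(\mathrm I)_t&=\frac{\E[\bdel_0^\top\bD(J_*)\bdel_0]}L
+\sum_{\ell\in\mathcal L}\frac{\E[(\bdel_\ell-\bdel_0)^\top\bD(J_\ell)(\bdel_\ell+\bdel_0)]}{2\ell},\label{eq:I}\\
(\mathrm{II})_t&=\frac{\E[\bS(J_*)^\top\br_0]}L
-\sum_{\ell\in\mathcal L}\frac{\E[\bS(J_\ell)^\top\{\bD(W_\ell)(\bdel_\ell-\bdel_0)+\bH_\ell\bdel_0\}]}{2\ell N}.\label{eq:II}
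\end{align}
The first terms on the right-hand sides, and $(\mathrm{III})$, are at most $C\tau^2\sqrt{d/N}$ in absolute value.
\end{proposition}

\begin{proof}
Let $\{(\xi_j,f_j)\}$ be a stationary sequence of pairs of elements of a Euclidean space, with every $\langle\xi_i,f_j\rangle$ integrable. Put $g(\ell)=\ell^{-1}\sum_{i=t}^{t+\ell-1}\E\langle\xi_i,f_0\rangle$. A time shift by $\ell$ gives $g(\ell)=\ell^{-1}\sum_{i\in J_\ell}\E\langle\xi_i,f_\ell\rangle$. Also,
\[
g(2\ell)=\frac12g(\ell)+\frac1{2\ell}\sum_{i\in J_\ell}\E\langle\xi_i,f_0\rangle .
\]
Therefore
\[
g(\ell)-g(2\ell)=\frac1{2\ell}\sum_{i\in J_\ell}\E\langle\xi_i,f_\ell-f_0\rangle ,
\]
and the sum of these differences over $\ell\in\mathcal L$ is $g(1)-g(L)$.

The choice $\xi_j=\bz_j\bz_j^\top-\bI$, $f_j=\bdel_j\bdel_j^\top$, with the trace inner product, gives \eqref{eq:I}. The choice $\xi_j=\bu_j$, $f_j=\br_j$ gives \eqref{eq:II}, because by \eqref{eq:r}
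\[
N(\br_0-\br_\ell)=\bD(W_\ell)(\bdel_\ell-\bdel_0)+\bH_\ell\bdel_0 .
\]
In both cases $\langle\xi_i,f_j\rangle$ is bounded by a product of three variables in $L^3$, so it is integrable.

For $N/2<|J|\le N$ we have $\norm{\bD(J)}_3/|J|\le C\sqrt{d/N}$ and $\norm{\bS(J)}_3/|J|\le C\tau$. The last assertion now follows from \eqref{eq:r}, \eqref{eq:delta} and H\"older's inequality.
\end{proof}

In the rest of this subsection we work under the hypotheses of Theorem~\ref{thm:main}, with $c\le1/(4K)$. The choice of $\nu$ gives
\begin{equation}\label{eq:exponents}
\bar q>4,\qquad \frac1\nu+\frac1q+\frac1{\bar q}+\frac1{2\nu}=\frac12 .
\end{equation}
The quantity
\[
\Phi=\tau+\sup_{t\in\mathbb Z}\norm{\bz_t^\top\bdel_0}_2
\]
is finite by H\"older's inequality. That bound loses a factor of at least $\sqrt m$, and we shall show that in fact $\Phi\le C\tau$.

\begin{proposition}\label{prop:incr}
For all $i,j\in\mathbb Z$ and every interval $J$ of length $\ell\le N$,
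\begin{align}
\norm{(1+G_j)\bD(J)\bdel_i}_2&\le C\sqrt{d\ell}\,\Phi,\label{eq:block}\\
\norm{\bdel_\ell-\bdel_0}_2&\le C\sqrt{\ell/N}\,\Phi.\label{eq:incr}
\end{align}
\end{proposition}

\begin{proof}
If $\ell\ge b$, then $\norm{\bD(J)}_q\le2K\sqrt{d\ell}$. In this case \eqref{eq:block} follows from (B3), \eqref{eq:delta}, \eqref{eq:exponents} and H\"older's inequality.

Let $\ell<b$, and consider the event $\Omega_0=\{\norm{\bD(J)}\le2Kd,\ G_j\le2\}$. We have $\sqrt{d\ell}+b\le2d$ and $K(\sqrt{dN}+b)\le N/2$. Applying (B1) to $J$ and to $W_j$ gives $\Pr(\Omega_0^c)\le2Kb^{-\nu}$.

On $\Omega_0$ we have $\norm{\bA(J)}\le3Kd$. Since $\bA(J)$ is positive semidefinite,
\[
\norm{\bD(J)\bdel_i}\le\norm{\bA(J)}^{1/2}\Big\{\sum_{t\in J}(\bz_t^\top\bdel_i)^2\Big\}^{1/2}+\ell\norm{\bdel_i}.
\]
Stationarity gives $\norm{\bz_t^\top\bdel_i}_2\le\Phi$, and $\ell\le\sqrt{d\ell}$. So $\Omega_0$ contributes at most $C\sqrt{d\ell}\,\Phi$ to the norm in \eqref{eq:block}. By \eqref{eq:exponents}, its complement contributes at most
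\[
\norm{1+G_j}_\nu\norm{\bD(J)}_q\norm{\bdel_i}_{\bar q}\Pr(\Omega_0^c)^{1/(2\nu)}
\le C(\sqrt{d\ell}+b)\,\tau\, b^{-1/2}\le C\sqrt{d\ell}\,\tau .
\]
This proves \eqref{eq:block}. Finally, \eqref{eq:update}, (B2), (B3) and \eqref{eq:block} yield
\[
\norm{\bdel_\ell-\bdel_0}_2\le CN^{-1}\big(\sigma\sqrt\ell+\sqrt{d\ell}\,\Phi\big).
\]
Since $\sigma\le\sqrt N\,\Phi$ and $d\le N$, we obtain \eqref{eq:incr}.
\end{proof}

\begin{proposition}\label{prop:I}
If $c$ is small enough, then $\Phi\le C\tau$ and $\sup_t|(\mathrm I)_t|\le C\tau^2\rho_N$.
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality and Proposition~\ref{prop:incr}, each summand in \eqref{eq:I} is bounded in absolute value by
\[
C\ell^{-1}\cdot\sqrt{\ell/N}\,\Phi\cdot\sqrt{d\ell}\,\Phi=C\sqrt{d/N}\,\Phi^2 .
\]
There are at most $\log_2N$ summands. Hence $\sup_t|(\mathrm I)_t|\le C\rho_N\Phi^2$. The definition of $(\mathrm I)_t$ and \eqref{eq:delta} then give
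\[
\Phi^2\le C\tau^2+C\rho_N\Phi^2 .
\]
As $\Phi$ is finite, the last term can be absorbed when $Cc\le1/2$. Both assertions follow.
\end{proof}

\begin{proposition}\label{prop:II}
If $c$ is small enough, then $\sup_t|(\mathrm{II})_t|\le C\tau^2\rho_N$.
\end{proposition}

\begin{proof}
By Propositions~\ref{prop:incr} and~\ref{prop:I}, each summand in \eqref{eq:II} is bounded in absolute value by
\[
\frac{\norm{\bS(J_\ell)}_4}{2\ell N}\Big\{\norm{\bD(W_\ell)}_4\norm{\bdel_\ell-\bdel_0}_2+\norm{\bH_\ell\bdel_0}_2\Big\}
\le\frac{C\sigma\sqrt\ell}{\ell N}\sqrt{d\ell}\,\tau=C\tau^2\sqrt{d/N}.
\]
Sum over $\ell\in\mathcal L$, and use Proposition~\ref{prop:dyadic} for the first term.
\end{proof}

Inserting Propositions~\ref{prop:dyadic}, \ref{prop:I} and~\ref{prop:II} into \eqref{eq:split}, we get
\[
|\bv^\top\bDel_{N,h}\bv|\le CN\tau^2\rho_N=C\sigma^2\rho_N .
\]
This proves Theorem~\ref{thm:main}.\qed

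\subsection{Proof of Theorem~\ref{thm:iff}}

Since $3+\theta<q$, we can choose $\nu$ so that $\bar q\ge3+\theta$. For large $N$, (B1)--(B3) hold with $b=d=1$ and fixed $K$ and $\sigma$. Thus Proposition~\ref{prop:dyadic} applies, and only the increments need a new bound.

Put $Z=G_\ell\norm{\bH_\ell}/N$, so that $\norm{Z}_{\bar q}\le C\sqrt\ell/N$. Using \eqref{eq:update} when $Z\le1$, and the triangle inequality when $Z>1$,
\[
\norm{\bdel_\ell-\bdel_0}\le N^{-1}G_\ell\norm{\bS(J^+)-\bS(J^-)}+Z^\theta\big(\norm{\bdel_0}+\norm{\bdel_\ell}\big).
\]
Let $q_*=\bar q/(1+\theta)$. As $\theta\le1/2$, H\"older's inequality gives
\[
\norm{\bdel_\ell-\bdel_0}_{q_*}\le C\sqrt\ell/N+C(\sqrt\ell/N)^\theta N^{-1/2}\le C\sqrt\ell\,N^{-1/2-\theta}.
\]
Now $1/q_*+2/\bar q\le1$. Hence each summand in \eqref{eq:I} is bounded by
\[
C\ell^{-1}\cdot\sqrt\ell\,N^{-1/2-\theta}\cdot\sqrt\ell\cdot N^{-1/2}=CN^{-1-\theta},
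\]
and each summand in \eqref{eq:II} by
\[
\frac{C\sqrt\ell}{\ell N}\big(\sqrt N\sqrt\ell\,N^{-1/2-\theta}+\sqrt\ell\,N^{-1/2}\big)\le CN^{-1-\theta}.
\]
By \eqref{eq:split}, $\bDel_{N,h}=O(N^{-\theta}\log N)$. Moreover,
\[
\PI_{N,h}=\frac1N\sum_{s=1}^{n-1}s\bGam_s-\frac1N\sum_{s=N+1}^{n-1}(s-N)\bGam_s .
\]
The last term is $O(1/N)$, because $h$ is fixed and $|\gamma_s|\le\gamma_0$. This proves \eqref{eq:fixed}. The equivalence with \eqref{eq:iff} follows since $(n-1)/N\to1$.\qed

\subsection{Proof of Theorem~\ref{thm:opt}}

Put $a=\sqrt{d/N}\le1/2$ and $F(\omega)=\sum_{s=1}^N\cos s\omega$. Let $\{g_t\}$ be the centred stationary Gaussian process with
\[
\E[g_0g_s]=\frac1{2\pi}\int_{-\pi}^\pi\cos(s\omega)\,\mathbf 1\{F(\omega)>0\}\,d\omega .
\]
Its spectral density is dominated by that of standard white noise, so $\Var(g_1+\dots+g_\ell)\le\ell$. Take independent random signs $\chi$ and $s_t$, $t\in\mathbb Z$, independent of $\{g_t\}$. Define
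\[
x_t=s_t\sqrt{1+a\chi},\qquad y_{t+1}=\mathbf 1\{\chi=1\}\,g_t/x_t .
\]
Then $R=1$, $B_1=0$ and $u_t=\mathbf 1\{\chi=1\}g_t$. Also $|D_\ell|=a\ell\le\sqrt{d\ell}$ for $\ell\le N$, and $\hat R\ge1/2$. So (B1)--(B3) hold, with $\sigma$ the $L^q$ norm of a standard normal variable.

On $\{\chi=1\}$ we have $\delta_0=\bar u_0/(1+a)$ and $x_n^2=1+a$. On $\{\chi=-1\}$ both $\delta_0$ and $\bar u_0$ vanish. Write $Q=\VI_1-\PI_{N,1}$. By \eqref{eq:excess} and \eqref{eq:linear}, $N(\MSPE_1-\MI_1)=Q/(1+a)$, and therefore
\[
\bDel_{N,1}=-\frac{a}{1+a}\,Q .
\]
Since $F$ has integral zero, \eqref{eq:linear} also gives
\[
Q\le\frac12-\sum_{s=1}^N\E[g_0g_s]=\frac12-\frac1{4\pi}\int_{-\pi}^\pi|F(\omega)|\,d\omega .
\]
The function $1+2F$ is the Dirichlet kernel, whose $L^1$ norm has exact order $\log N$ \cite[Ch.~II]{ZYG}. For large $N$, then, $\bDel_{N,1}$ exceeds a positive constant times $a\log N=\rho_N$.\qed

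\subsection{Proof of Theorem~\ref{thm:var}}

Let $\bEta$ denote the collection of all scalar innovations. By Parseval's identity and (L2), every finite linear form can be written as
\begin{equation}\label{eq:parseval}
\sum_t\bv_t^\top\bzeta_t=\langle\mathbf a,\bEta\rangle,\qquad
\kappa^{-2}\sum_t\norm{\bv_t}^2\le\norm{\mathbf a}^2\le\kappa^2\sum_t\norm{\bv_t}^2 .
\end{equation}
In particular, the eigenvalues of $\bR$ and of $\E[\bX_0\bX_0^\top]$ lie in $[\kappa^{-2},\kappa^2]$, and $\E e_t^2\le\kappa^2$.

We use the Hanson--Wright inequality \cite{RV}. For independent centred variables with the sub-Gaussian bound in (L1), every matrix $\mathbf Q$ and every $x\ge0$,
\begin{equation}\label{eq:HW}
\Pr\big\{|\bEta^\top\mathbf Q\bEta-\E\bEta^\top\mathbf Q\bEta|>C(\norm{\mathbf Q}_F\sqrt x+\norm{\mathbf Q}x)\big\}\le2e^{-x}.
\end{equation}
By truncation it extends to the infinite matrices of finite rank used here. We verify (B1)--(B3) with $q=5$, $\nu=25$, $b=d$ and $\sigma^2=Cm$, and then bound $\PI_{N,h}$.

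\emph{Condition (B1).} The sample Gram matrix of $\bx_t$ is a principal submatrix of that of $\bX_t$. So the bound of Lemma~\ref{lem:conc} holds for $\bD_\ell$. Integrating it, and using $p\le d$, gives the moment bound. For the tail bound take $x=25\log d$, and note that $p\log d\le2d$.

\emph{Condition (B2).} The $i$th coordinate of $\sum_{t\le\ell}\bx_te_t$ is the centred quadratic form $\bEta^\top\mathcal X^\top\mathcal E\bEta$, where $\mathcal X\bEta=(x_{t,i})_{t\le\ell}$ and $\mathcal E\bEta=(e_t)_{t\le\ell}$. By \eqref{eq:parseval}, $\norm{\mathcal X}\le\kappa$ and $\norm{\mathcal E}_F^2=\ell\E e_0^2\le\kappa^2\ell$. So \eqref{eq:HW} bounds its $L^5$ norm by $C\sqrt\ell$. Minkowski's inequality in $L^{5/2}$ and $\norm{\bR^{-1/2}}\le\kappa$ give (B2) with $\sigma^2=Cm$.

\emph{Condition (B3).} Apply Lemma~\ref{lem:conc} with $\ell=N$ and $x=c'N/p$, where $c'=c'(\kappa)$ is small. If $c$ is small, then
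\[
\Pr(G_0>2)\le Ce^{-c'N/p}\le C\exp(-c'c^{-2}\log^2N).
\]
Lemma~\ref{lem:neg} and eigenvalue interlacing give $\E G_0^{50}\le\exp(C\log^2N)$. Hence, for $c$ small enough,
\[
\E G_0^{25}\le2^{25}+\big\{\E[G_0^{50}]\Pr(G_0>2)\big\}^{1/2}\le C .
\]

\emph{The Persistence Index.} We first show that
\begin{equation}\label{eq:tail}
|\gamma_s|\le Cm/s^2\qquad\text{for }s\ge2p .
\end{equation}
Let $\mathbf a_1,\dots,\mathbf a_4$ represent $z_{0,i},e_0,z_{s,i},e_s$ as in \eqref{eq:parseval}. Their norms are at most $\kappa$, and $\langle\mathbf a_1,\mathbf a_2\rangle=0$. Thus
\[
\E[z_{0,i}e_0z_{s,i}e_s]=\langle\mathbf a_1,\mathbf a_3\rangle\langle\mathbf a_2,\mathbf a_4\rangle
+\langle\mathbf a_1,\mathbf a_4\rangle\langle\mathbf a_2,\mathbf a_3\rangle
+\sum_\iota(\E\eta_\iota^4-3)a_{1\iota}a_{2\iota}a_{3\iota}a_{4\iota}.
\]
The vector $\mathbf a_1$ is supported on times $t\le0$. The variables $z_{s,i}$ and $e_s$ are linear forms in $\{\bzeta_t:t>s-p\}$, whose coefficients have norm at most $\kappa^2$ by \eqref{eq:parseval}. By Young's convolution inequality, the restrictions of $\mathbf a_3$ and $\mathbf a_4$ to times $t\le0$ have norm at most $\kappa^2\sum_{j>s-p}\norm{\bPsi_j}\le C/s^2$. Each of the three terms is therefore bounded by $C/s^2$. Summing over $i$ gives \eqref{eq:tail}.

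For the small lags we use (B2). Put
\[
V_\ell=\E\norm{\bS(\{1,\dots,\ell\})}^2=\ell\gamma_0+2\sum_{s\ge1}(\ell-s)_+\gamma_s ,
\]
so that $0\le V_\ell\le\sigma^2\ell$ for $\ell\le N$. Let $\ell_0=\lceil\sqrt{dN}\rceil$, which lies in $[2p,N/2]$ when $c$ is small. Then
\[
\frac{V_{2\ell_0}-2V_{\ell_0}}N=2\sum_{s\ge1}\frac{\min\{s,(2\ell_0-s)_+\}}N\,\gamma_s .
\]
These weights agree with those of $\PI_{N,h}$ for $s\le\ell_0$, and both sets of weights lie in $[0,1]$. Hence
\[
|\bv^\top\PI_{N,h}\bv|\le\frac{2\sigma^2\ell_0}N+2\sum_{s>\ell_0}|\gamma_s|\le Cm\sqrt{d/N}.
\]
None of these bounds depends on $h$. Theorem~\ref{thm:main} and \eqref{eq:dec} complete the proof.\qed

\subsection{Proof of Corollary~\ref{cor:long}}

In both models $\mathbf B_h=\mathbf 0$ and $\beps_t=\by_{t+h}$. In Model~1, $\bC_s=(1+s)^{-\alpha}\bSig$, and we take $d=\sum_{s=1}^Ns^{-\alpha}$. In Model~2, $\bC_0=\bSig$ and $\bC_s=\mathbf 0$ for $s\ge1$, and we take $d=1$.

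For $\ell\le N$, the sums in (B1) and (B2) are centred Gaussian quadratic forms with variance at most $Cd\ell$. The $L^5$ norm of such a form is bounded by a constant times its standard deviation. So (B1) and (B2) hold with $q=5$, $b=1$ and $\sigma^2=Cd$.

For (B3), write $\hat R=\sum_i\lambda_iZ_i^2$ with independent standard normal $Z_i$. Here $\lambda_i\ge0$, $\sum_i\lambda_i=1$ and $2\sum_i\lambda_i^2=\Var\hat R\le Cd/N\to0$. For large $N$ we thus have $100\lambda_i\le1$ for all $i$. The inequality of the means and Jensen's inequality give
\[
\E\hat R^{-25}\le\prod_i\E|Z_i|^{-50\lambda_i}\le\big(\E|Z_1|^{-1/2}\big)^{100}<\infty .
\]

Theorem~\ref{thm:main} now yields $\norm{\bDel_{N,h}}\le Cd^{3/2}N^{-1/2}\log N$. This is $o(1)$ in Model~2 and $o(N^{1-\alpha})$ in Model~1. Finally, $\PI_{N,h}=\mathbf 0$ in Model~2, while $N^{\alpha-1}\PI_{N,h}\to2\bSig/(2-\alpha)$ in Model~1.\qed

\appendix
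\section{Technical lemmas}\label{app}

These lemmas serve only to verify the assumptions in Theorem~\ref{thm:var}, whose hypotheses and notation are in force. The first uses the familiar bound of a random Toeplitz matrix by its symbol; compare \cite{MEC}.

\begin{lemma}\label{lem:conc}
For all $\ell\ge1$ and $x\ge0$, with probability at least $1-6e^{-x}$,
\[
\Big\lVert\sum_{t=1}^\ell\big(\bX_t\bX_t^\top-\E[\bX_t\bX_t^\top]\big)\Big\rVert\le C\big\{\sqrt{\ell(d+px)}+d+px\big\}.
\]
\end{lemma}

\begin{proof}
For an interval $J$, let $\bX_t^J$ be $\bX_t$ with $\bzeta_j^\circ$ replaced by zero for $j\notin J$. The matrix $\bT(J)=\sum_{t\in\mathbb Z}\bX_t^J(\bX_t^J)^\top$ is block Toeplitz, and $\norm{\E\bT(J)}\le\kappa^2|J|$ by \eqref{eq:parseval}. Moreover, $\norm{\bT(J)-\E\bT(J)}\le\sup_\omega\norm{\mathbf F(\omega)}$, where
\[
\mathbf F(\omega)=\sum_{j,j'\in J,\ |j-j'|<p}e^{\mathrm i(j-j')\omega}
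\big(\bzeta_j^\circ\bzeta_{j'}^{\circ\top}-\E[\bzeta_j^\circ\bzeta_{j'}^{\circ\top}]\big).
\]
This is a Hermitian trigonometric polynomial of degree less than $p$. By Bernstein's inequality for such polynomials and a net argument, its supremum norm is at most $4\max|\mathbf w^*\mathbf F(\omega)\mathbf w|$. The maximum runs over $7p$ equally spaced frequencies and a $1/4$-net of at most $81^k$ unit vectors $\mathbf w\in\mathbb C^k$.

Each $\mathbf w^*\mathbf F(\omega)\mathbf w$ is a centred Hermitian form in $(\mathbf w^*\bzeta_j^\circ)_{j\in J}$. Its band matrix has norm at most $2p$ and Frobenius norm at most $\sqrt{2p|J|}$. Rewriting it as a real quadratic form in $\bEta$ multiplies these bounds by at most $\kappa^2$. By \eqref{eq:HW} and a union bound, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:toep}
\norm{\bT(J)-\E\bT(J)}\le C\big\{\sqrt{|J|(d+px)}+d+px\big\}.
\end{equation}

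Take $J=[2-p,\ell]$, $J'=[2-p,0]$ and $J''=[\ell+2-p,\ell]$. Then $\bX_t^J$ equals $\bX_t$ for $1\le t\le\ell$, equals $\bX_t^{J'}$ for $t\le0$, and equals $\bX_t^{J''}$ for $t>\ell$. Hence
\[
\mathbf 0\preceq\bT(J)-\sum_{t=1}^\ell\bX_t\bX_t^\top\preceq\bT(J')+\bT(J''),
\]
and the same holds for the expectations. Since $|J'|,|J''|<p\le d$, three applications of \eqref{eq:toep} prove the lemma.
\end{proof}

The next lemma is an elementary variant, for bounded densities, of the Carbery--Wright inequality \cite{CW}.

\begin{lemma}\label{lem:poly}
Let $\xi$ be a finite vector of independent variables with densities bounded by $\kappa$. Let $f$ be a real polynomial of degree $D\ge1$ whose homogeneous part of degree $D$ equals $1$ at a point $\xi^*$. Put $a=\sum_i|\xi_i^*|$. Then, for all $\epsilon>0$,
\[
\Pr\{|f(\xi)|\le\epsilon^D\}\le2\kappa D^3a\epsilon .
\]
\end{lemma}

\begin{proof}
Taylor's formula for the leading homogeneous part shows that some constant derivative $\partial_{i_D}\cdots\partial_{i_1}f$ has modulus at least $a^{-D}$. Put $f_0=f$ and $f_j=\partial_{i_j}f_{j-1}$. These polynomials are almost surely nonzero at $\xi$.

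If $|f(\xi)|\le\epsilon^D$, then $|f_j(\xi)/f_{j-1}(\xi)|\ge1/(a\epsilon)$ for some $j\le D$. Fix all variables except $\xi_{i_j}$. The ratio is the sum of $1/(\xi_{i_j}-z)$ over the at most $D$ complex roots $z$ of $f_{j-1}$. So $\xi_{i_j}$ lies within $Da\epsilon$ of a root, an event of probability at most $2\kappa D^2a\epsilon$. Summing over $j$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:neg}
Let $\lambda$ be the smallest eigenvalue of $\sum_{t=1}^N\bX_t\bX_t^\top$. If $c$ is small enough, then $\E\lambda^{-50}\le\exp(C\log^2N)$.
\end{lemma}

\begin{proof}
Put $M=kp$. We split the sample into stages, each of which halves the number of eigenvalues not yet bounded from below.

\emph{One block.} Consider $M$ consecutive times, say $1,\dots,M$, and let $\mathbb X$ be the square matrix with rows $\bX_t^\top$. Given the earlier innovations, $\mathbb X$ is an affine function of $\bEta_1,\dots,\bEta_M$. Its linear part is obtained by setting the earlier innovations to zero. In that case the map $(\bEta_1,\dots,\bEta_M)\mapsto(\bzeta_1,\dots,\bzeta_M)$ has an inverse of norm at most $\kappa$, by (L2).

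Choose $\bEta^*$ so that $\bzeta_{(i-1)p+1}$ is the $i$th coordinate vector for $i\le k$, and all other $\bzeta_t$ vanish. The linear part of $\mathbb X$ at $\bEta^*$ is then a permutation matrix. The entries of $\bEta^*$ have absolute sum at most $\kappa\sqrt{kk_0M}\le N^C$.

Let $\bV$ be an $M\times r$ matrix with orthonormal columns, determined by the past of the block. Lemma~\ref{lem:poly}, with $D=2r$, gives
\begin{equation}\label{eq:oneblock}
\Pr\big\{\det(\bV^\top\mathbb X^\top\mathbb X\bV)^{1/r}\le\epsilon^2\ \big|\ \text{past}\big\}\le N^C\epsilon .
\end{equation}

\emph{The stages.} Put $r_j=\lfloor M/2^j\rfloor$ and $j_*=\lfloor\log_2M\rfloor+1$, so that $r_{j_*}=0$. Form $j_*$ consecutive stages of $402$ blocks each. They fit into the sample when $c$ is small. Let $\mathbf U_j$ be the sum of $\bX_t\bX_t^\top$ over stage $j$, and put $\mathbf P_j=\mathbf U_1+\dots+\mathbf U_j$.

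Let $\bV_j$ contain orthonormal eigenvectors for the $r_{j-1}$ smallest eigenvalues of $\mathbf P_{j-1}$, chosen measurably, with $\bV_1=\bI$. Put $\beta_j=\det(\bV_j^\top\mathbf U_j\bV_j)^{1/r_{j-1}}$. If $\beta_j\le\epsilon^2$, the event in \eqref{eq:oneblock} occurs in all $402$ blocks. Given the past of the stage, this has probability at most $(N^C\epsilon)^{402}$. So the conditional mean of $\beta_j^{-200}$ is at most $N^C$, and
\begin{equation}\label{eq:prod}
\E\prod_{j=1}^{j_*}\beta_j^{-200}\le N^{Cj_*}.
\end{equation}

\emph{Combining the stages.} Let $\Lambda=1+\sum_{t=1}^N\norm{\bX_t}^2$. Let $\mu_j$ be the $(r_j+1)$th smallest eigenvalue of $\mathbf P_j$, with $\mu_0=1$. All $\mu_j$ and $\beta_j$ are at most $\Lambda$. We claim that
\begin{equation}\label{eq:halve}
\mu_j\ge\mu_{j-1}\beta_j^2/(5\Lambda^2).
\end{equation}
The eigenvalues of $\bV_j^\top\mathbf U_j\bV_j$ are at most $\Lambda$ and have geometric mean $\beta_j$. Since $r_j+1\ge r_{j-1}/2$, the $(r_j+1)$th smallest is at least $\beta_j^2/\Lambda$. Hence the range of $\bV_j$ has a subspace of dimension $r_{j-1}-r_j$ on which $\mathbf w^\top\mathbf U_j\mathbf w\ge\beta_j^2\norm{\mathbf w}^2/\Lambda$.

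Let $\mathbf w=\mathbf w_1+\mathbf w_2$, with $\mathbf w_2$ in this subspace and $\mathbf w_1$ orthogonal to the range of $\bV_j$. Put $Q=\mathbf w^\top\mathbf P_j\mathbf w$. Then $Q\ge\mathbf w^\top\mathbf P_{j-1}\mathbf w\ge\mu_{j-1}\norm{\mathbf w_1}^2$, and
\[
\beta_j\Lambda^{-1/2}\norm{\mathbf w_2}\le\norm{\mathbf U_j^{1/2}\mathbf w_2}
\le\sqrt Q+\sqrt\Lambda\,\norm{\mathbf w_1}\le2\sqrt{\Lambda Q/\mu_{j-1}} .
\]
Thus $\norm{\mathbf w}^2\le5\Lambda^2Q/(\mu_{j-1}\beta_j^2)$ on a space of dimension $M-r_j$. The Courant--Fischer theorem gives \eqref{eq:halve}.

Iterating, $\lambda\ge\mu_{j_*}\ge(5\Lambda^2)^{-j_*}\prod_j\beta_j^2$. The coordinates of $\bX_t$ are uniformly sub-Gaussian, so $\norm{\Lambda}_s\le CsNM$ for $s\ge1$. Since $j_*\le C\log N$, the lemma follows from \eqref{eq:prod} and the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
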